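# A CONDITIONAL LIMIT THEOREM FOR A MULTIVARIATE REPRESENTATION OF A RANDOM VARIABLE, WITH SUBANALYTIC SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=Ru(T)$, where $R$ is nonnegative, unbounded and in the Gumbel domain of attraction, and $T$ is an independent random vector. We prove a limit theorem for $(R,T)$ given $X>x$, with convergence in total variation for suitable nonlinear coordinates of $T$. We assume that near the maximum of $u$, both $1-u$ and, up to a weight, the density of $T$ are regularly varying functions of one globally subanalytic function. The maximum may be degenerate and attained on a singular set. A second theorem drops independence and regular variation when $u$ is globally subanalytic and $(R,T)$ has a density $he^{-q}$, with $h$ and $q\ge0$ globally subanalytic. In both settings we describe the logarithmic limit laws of globally subanalytic statistics, and we determine exactly when an affine normalization exists.

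**1. Introduction.** Our aim is to describe how a product $X=Ru(T)$ becomes large when $T$ is a random vector. Barbe and Seifert (2013, Theorem 2.1) did this for a real $T$ independent of $R$, under regular variation conditions at an isolated maximum of $u$. Their theorem explains limit theorems for polar vectors (Berman, 1983; Fougères and Soulier, 2010; Seifert, 2014), which in turn support the conditional extreme value models of Heffernan and Tawn (2004) and Heffernan and Resnick (2007). They suggest that a multivariate version should exist.

For a multivariate $T$, Hashorva, Korshunov and Piterbarg (2015) find the tail of $X$ when $u$ is maximal on a smooth manifold, with nondegenerate normal Hessian. See also Barbe (2003) and, for Laplace integrals near stratified sets, Ievlev (2026). For the closely related Gibbs measures, Athreya and Hwang (2010) and Bras (2022) obtain limit laws at isolated degenerate minima, mainly when a linear rescaling of the potential has a suitable limit. In another direction, Seifert (2016) shows that the limits for a real $T$ survive a weak enough dependence between $R$ and $T$.

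In general, linear rescaling is not enough. For $u(t)=1-t_1^2t_2^2-t_1^6-t_2^6$, we will see that no affine normalization of $T_1$ has a nondegenerate conditional limit. Our contribution is a limit theorem that covers all subanalytic singularities and contains that of Barbe and Seifert (section 2). It has a counterpart for dependent pairs whose density is built from subanalytic functions (section 3). Both theorems replace the conditioned vector, in total variation, by a point moving along one random curve. This yields logarithmic limit laws and a necessary and sufficient condition for an affine limit (section 4).

The method owes much to earlier work. Power-logarithm asymptotics through resolution of singularities are classical (Arnold, Gusein-Zade and Varchenko, 1988; Watanabe, 2009; Chambert-Loir and Tschinkel, 2010). Together with Hashorva, Pakes and Tang (2010), they essentially give the tail estimate of section 2, whose new content is the conditional law. The uniform distribution on a simplex appears for monomial potentials in Bhattacharya, Pati and Plummer (2020), and as a limit of volume forms on degenerating complex manifolds in Boucksom and Jonsson (2017). Our Lemma 2.1 is a real, weighted version of that computation.

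We call a set or function *tame* if it is globally subanalytic, that is, definable in the real field with restricted analytic functions (van den Dries and Miller, 1996). Semialgebraic functions are tame, and so is the restriction to a compact box of a function analytic near it. Tameness is preserved by first-order definitions. A tame set is Lebesgue null if and only if its interior is empty, and a null tame subset of $\mathbb R$ is finite.

A *weight* is a function $w(G)h_1^{\tau_1}\cdots h_l^{\tau_l}$, where the $h_i$ are positive and tame, the $\tau_i$ are real, $G$ is a bounded tame map, and $w$ is positive and continuous on the closure of the range of $G$.

**2. Main result.** In this section $R$ is real, with survival function $\overline H$, and $T$ is independent of $R$, with density $g$ on $\mathbb R^d$. We suppose that $R$ or $u$ is nonnegative, so that two negative factors cannot make $X$ large. A restriction of this kind is also implicit in the proof of Barbe and Seifert.

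**Assumption 1.** *There is a positive function $\psi$ such that $\overline H(x+r\psi(x))/\overline H(x)\to e^{-r}$ for every real $r$, as $x\to\infty$.*

This is the Gumbel condition. It implies $\psi(x)=o(x)$.

**Assumption 2.** *There are a tame set $D\subset\mathbb R^d$, a positive bounded tame function $f$ on $D$, and a function $\tilde u$, regularly varying at $0+$ with index $\kappa>0$, such that*
$$1-u(t)\sim\tilde u(f(t))\qquad\text{as } f(t)\to0 .$$
*For every $\eta>0$, the set $\{f<\eta\}$ has positive Lebesgue measure, and $u(T)$ is almost surely bounded above by a constant less than $1$ when $T$ is outside this set.*

**Assumption 3.** *As $f(t)\to0$, we have $g(t)\sim\tilde g(f(t))h(t)$, where $\tilde g$ is regularly varying at $0+$ with index $\tau$, and $h$ is a weight with $\int_Df^\tau h<\infty$.*

Assumptions 2 and 3 hold, with $f=1-u$, if $T$ has a positive continuous density on a compact box and $u$ is analytic near this box, nonconstant, with maximum $1$ on it.

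They also hold if $u(t_0)=1$, $u$ is bounded away from $1$ outside each neighborhood of $t_0$, $g$ is positive and continuous at $t_0$, and $u$ is $C^N$ with $1-u(t)\ge a|t-t_0|^N$ near $t_0$ for some $a>0$. One then takes for $f$ the Taylor polynomial of order $N$ of $1-u$, on a small punctured ball.

Following Barbe and Seifert, we choose $\phi(x)\to0$ such that $\tilde u\circ\phi(x)\sim\psi(x)/x$.

We next introduce coordinates. In view of section 3, we do so for a measure $M(dt)=e^{-Q}h_0\,dt$ on $D$, where $Q\ge0$ is tame, $h_0$ is a weight, and
$$M\{f>\eta\}<\infty,\qquad M\{f<\eta;\ Q<1\}>0\qquad\text{for all }\eta>0. \tag{2.1}$$
In the present section, $Q=0$ and $h_0=f^\tau h$.

We use the following rectilinearization theorem (Cluckers and Miller, 2013, Theorem 1.5, without parameters).

*Given finitely many tame functions on a tame set, there are finitely many tame analytic diffeomorphisms $\pi_j$, defined on sets $O_j\times(0,1)^{n_j}$ with $O_j$ bounded and open, whose images partition the set up to a null set, and which have this property. The Jacobian of $\pi_j$, and each given function composed with $\pi_j$, has the form $ay^\alpha U$. Here $a$ is real, $y$ is the variable in $(0,1)^{n_j}$, the multi-index $\alpha$ is rational, and $U$ is positive and analytic near the closure of the domain.*

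Apply it on $\{Q<1\}$ and $\{Q\ge1\}$ separately, to $f$, $Q$, the tame functions entering $h_0$, and any finite list of other tame functions. In each chart $\pi$,
$$f\circ\pi=y^kU,\qquad Q\circ\pi=ay^\beta U_1,\qquad (h_0\circ\pi)\,|\det\pi'|=y^{b-1}W,$$
where $b$ is a real multi-index, and $\beta=0$ if $a=0$. A bounded nonzero monomial has nonnegative exponents. Hence $k\ge0$, the function $W$ is positive and continuous on the closed domain, and the $\beta_i$ are all nonnegative or all nonpositive.

We also require
$$y_i\,\partial_i\log(f\circ\pi)\ge k_i/2\qquad\text{whenever }k_i>0. \tag{2.2}$$
The left side is $k_i+O(y_i)$. To obtain (2.2), cut each factor $(0,1)$ at a small $\delta$, rescale $(0,\delta)$, and absorb $(\delta,1)$ in $O_j$. We discard the charts with $k=0$, since $f$ is bounded away from $0$ on them.

Let $\lambda$ be the least ratio $b_i/k_i$, over all charts and all coordinates with $k_i>0$ and $\beta_i\ge0$. Such coordinates exist by the second part of (2.1). Those that attain the minimum are called *critical*. Let $m$ be the largest number of critical coordinates in a chart, and call a chart *leading* if it has $m$ of them.

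In each chart we now reserve the letters $y$ and $k$ for the critical coordinates and their exponents. If there is no critical coordinate, we use one chosen coordinate with $k_i>0$. We write $z$ for all other coordinates, including those in $O_j$, and define $A$ and $B$ by
$$f\circ\pi=y^kA(y,z),\qquad M=y^{\lambda k-1}B(y,z)\,dy\,dz .$$
For $t=\pi_j(y,z)$, set
$$\theta(t)=(j,\omega,z),\qquad \omega_i=\frac{k_i\log y_i}{\log y^k}.$$
The $\omega_i$ are positive and sum to $1$. Let $d\theta$ be counting measure in $j$ times Lebesgue measure in $z$ and in all the $\omega_i$ but the last. Finally, put
$$\rho(\theta)=\frac{B(0,z)A(0,z)^{-\lambda}}{k_1\cdots k_m}$$
on the leading charts, and $\rho=0$ on the others.

**Lemma 2.1.** *Assume (2.1). The map $t\mapsto(f(t),\theta(t))$ is a diffeomorphism on each chart. For every $\theta$, its inverse $\Pi(\epsilon,\theta)$ is defined for all small $\epsilon$. In these coordinates, for $\epsilon$ less than some $\eta_0>0$,*
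$$M=\epsilon^{\lambda-1}|\log\epsilon|^{m-1}\rho_\epsilon(\theta)\,d\epsilon\,d\theta, \tag{2.3}$$
*where the $\rho_\epsilon$ are dominated by one integrable function and converge pointwise to $\rho$ as $\epsilon\to0$. Moreover, $c=\int\rho\,d\theta$ is positive and finite.*

By (2.3), the numbers $\lambda$, $m$ and $c$ do not depend on the charts. Let $\Theta$ have density $\rho/c$. Its $\omega$-component, denoted $\Omega$, is uniform on the simplex with $m$ vertices and independent of the other components.

**Theorem 2.2.** *Under assumptions 1, 2 and 3, $\lambda$ is positive. Let $(\mathcal R,\mathcal S)$ be independent of $\Theta$, with density*
$$\frac{\kappa}{\Gamma(\lambda/\kappa)}\,s^{\lambda-1}e^{-r}\,\mathbf 1\{s>0;\ r>s^\kappa\}.$$
*Then, as $x\to\infty$, uniformly in the real number $r$ and the Borel set $\mathcal B$,*
$$\mathrm P\Big\{\frac{R-x}{\psi(x)}>r;\ \Big(\frac{f(T)}{\phi(x)},\theta(T)\Big)\in\mathcal B\ \Big|\ X>x\Big\}\longrightarrow \mathrm P\{\mathcal R>r;\ (\mathcal S,\Theta)\in\mathcal B\}.$$
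*In addition,*
$$\mathrm P\{X>x\}\sim\frac c\kappa\,\Gamma\Big(\frac\lambda\kappa\Big)\,\phi(x)^{\lambda-\tau}\,\tilde g\circ\phi(x)\,|\log\phi(x)|^{m-1}\,\overline H(x).$$

The lemma and the theorem are proved in section 5. Since $(f,\theta)$ is one-to-one, the theorem describes the whole vector $T$. It also shows that $(X-x)/\psi(x)$ converges, jointly, to $\mathcal R-\mathcal S^\kappa$.

To recover the theorem of Barbe and Seifert, take $D=(t_0,t_0+1)$, $f(t)=t-t_0$ and $h=1$, and replace $u$ by $0$ on $(-\infty,t_0]$. There is a single chart, $\theta$ is constant, $\lambda=1+\tau$ and $m=c=1$. We obtain their limit density and their tail estimate, now with convergence in total variation for $(T-t_0)/\phi(x)$.

**3. Extension to dependent pairs.** We now let $R$ and $T$ be dependent, and let the density vanish faster than any power at the maximum of $u$. The product form is no longer needed. In exchange, the radial tail is no longer an arbitrary Gumbel tail, so neither of our two theorems contains the other.

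**Assumption 4.** *We have $X=F(R,T)$ with $F$ tame, and $\mathrm P\{X>x\}>0$ for all $x$. The pair $(R,T)$ takes its values in a tame set $E$, on which it has a density equivalent to $he^{-q}$ as $F\to\infty$. Here $q\ge0$ is tame and $h$ is a weight.*

This covers $F(r,t)=ru(t)$ with $u$ tame. It also covers any polynomial of a standard Gaussian vector which is unbounded above.

Let $q_*(x)$ be the essential infimum of $q$ on $E\cap\{F>x\}$. It is finite and nondecreasing. It is tame, being the infimum of those $a$ for which $E\cap\{F>x;\ q<a\}$ has nonempty interior.

The idea is to treat the threshold as one more coordinate. Take $x_0>0$ such that the density is at least $he^{-q}/2$ on $E\cap\{F>x_0\}$, and set
$$D=\{(\epsilon,r,t):\ 0<\epsilon<1/x_0,\ (r,t)\in E,\ F(r,t)>1/\epsilon,\ q(r,t)\ge q_*(1/\epsilon)\},$$
$$f=\epsilon,\qquad Q=q(r,t)-q_*(1/\epsilon),\qquad h_0=h(r,t)/\epsilon .$$
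The section of $M$ at $\epsilon$ has mass at most $2e^{q_*(1/\epsilon)}/\epsilon$, and it gives positive mass to $\{Q<1\}$. Thus (2.1) holds, and section 2 provides $\lambda$, $m$, $c$, $\theta$ and $\Theta$.

**Theorem 3.1.** *Under assumption 4, the conditional distribution of $\theta(1/x,R,T)$ given $X>x$ converges in total variation to that of $\Theta$ as $x\to\infty$. In addition,*
$$\mathrm P\{X>x\}\sim c\,x^{-\lambda}(\log x)^{m-1}e^{-q_*(x)} .$$

**Proof.** For small $\eta$, the part of $D\cap\{\epsilon<\eta\}$ not covered by the charts is tame and null. The values of $\epsilon$ at which its section is not null form a null tame subset of $\mathbb R$, hence a finite set. So, for every small $\epsilon$, the charts cover almost all of the section of $D$.

The diffeomorphism $\Pi$ preserves the first coordinate, so its Jacobian is that of its restriction to a section. The density in (2.3) is given pointwise by the change of variables formula; see (5.3). Hence (2.3) holds on each of these sections. For $\epsilon=1/x$, it reads
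$$he^{-q}\,\mathbf 1\{F>x\}\,dr\,dt=e^{-q_*(x)}x^{-\lambda}(\log x)^{m-1}\rho_{1/x}(\theta)\,d\theta .$$
On $\{F>x\}$, the left side is the distribution of $(R,T)$ up to a factor tending uniformly to $1$. By Lemma 2.1, $\rho_{1/x}\to\rho$ in $L^1$. Both assertions follow. ∎

**4. Multivariate conditional limit theorems.** We treat the two settings together. Under assumptions 1–3, let $Z=T$. Under assumption 4, let $Z=(1/x,R,T)$, $\phi(x)=1/x$ and $\mathcal S=1$. Theorems 2.2 and 3.1 both give
$$d_{\rm TV}\Big(\mathcal L(Z\mid X>x),\ \mathcal L\big(\Pi(\phi(x)\mathcal S,\Theta)\big)\Big)\to0 . \tag{4.1}$$
Quantities which are undefined on events of vanishing probability may be given any value there.

By (4.1), almost sure convergence along the random curve $\epsilon\mapsto\Pi(\epsilon\mathcal S,\Theta)$ implies conditional convergence in distribution. Under assumptions 1–3, this convergence holds jointly with that of $(R-x)/\psi(x)$ and $(X-x)/\psi(x)$, because Theorem 2.2 is uniform in $\mathcal B$.

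Let $V=v(Z)$, where $v:D\to\mathbb R^p$ is tame. For instance, consider $Y=R\,u_1(T)$. We may take $V=Y/X$ in the first setting if $u_1/u$ is tame, and $V=Y$ in the second if $u_1$ is tame. We start with a normalization that always gives a limit.

**Theorem 4.1.** *Under assumptions 1–3, or under assumption 4, the conditional distribution of*
$$\Big(\frac{\log|V_1|}{\log\phi(x)},\dots,\frac{\log|V_p|}{\log\phi(x)}\Big)$$
*given $X>x$ converges weakly in $(-\infty,\infty]^p$. The limit is a finite mixture of laws of vectors $L\Omega$, where each $L$ is a $p\times m$ matrix whose rows are rational or identically $+\infty$. Every such mixture occurs in some model satisfying assumptions 1–3.*

**Proof.** Include the $v_i$ among the rectilinearized functions. Along a curve $\epsilon\mapsto\Pi(\epsilon s,\theta)$ in a leading chart, $z$ is fixed and $\log y_l/\log\epsilon\to\omega_l/k_l$. Either $v_i$ vanishes on the chart, or it has exponents $\alpha_{il}$ in the critical coordinates and
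$$\frac{\log|v_i|}{\log\epsilon}\to\sum_l\frac{\alpha_{il}}{k_l}\,\omega_l .$$
The convergence now follows from (4.1).

Conversely, let matrices $L_j$ and positive probabilities $p_j$ be given. Take for $D$ a disjoint union of translates of $(0,1)^m$. On the $j$-th cube, with coordinates $y$, let $g=p_j$ and $1-u=f=y_1\cdots y_m$. Let $v_i$ be the monomial whose exponents form the $i$-th row of $L_j$, or $0$ if that row is infinite. Each cube is a leading chart, and $\Theta$ falls in it with probability $p_j$. ∎

We turn to affine normalizations. A law on $\mathbb R^p$ is *full* if no affine hyperplane carries it. Let $V^{(0)},\dots,V^{(p)}$ be independent, each with the conditional distribution of $V$ given $X>x$, and let
$$\Delta(x)=\det\big(V^{(1)}-V^{(0)},\dots,V^{(p)}-V^{(0)}\big).$$

**Theorem 4.2.** *Under assumptions 1–3, or under assumption 4, $\log|\Delta(x)|/\log\phi(x)$ converges in distribution to a random variable $\gamma$ with values in $(-\infty,\infty]$. The following are equivalent.*

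*(i) There are invertible matrices $\mathbf A(x)$ and vectors $\mathbf b(x)$ such that the conditional distribution of $\mathbf A(x)(V-\mathbf b(x))$ given $X>x$ converges weakly to a full law.*

*(ii) The same holds along some sequence $x_n\to\infty$.*

*(iii) For some real $\nu$, we have $\mathrm P\{\gamma<\nu\}=0$ and $\mathrm P\{\gamma=\nu\}>0$.*

**Proof.** We use a theorem of Miller (1994). If a function of one variable is definable in the real field with restricted analytic functions and all real powers, then either it vanishes near $0+$, or it is equivalent to $\xi\epsilon^\gamma$ with $\xi\ne0$ and $\gamma$ real.

Write $\zeta=(s,\theta)$ and $V_\epsilon(\zeta)=v(\Pi(\epsilon s,\theta))$. For fixed $\zeta$, this function of $\epsilon$ is definable in that structure. Indeed, $\Pi(\cdot,\theta)$ is the curve $\sigma\mapsto\pi_j\big((\sigma^{\omega_i/k_i})_i,z\big)$, reparametrized by the value of $f$.

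For $\boldsymbol\zeta=(\zeta_0,\dots,\zeta_p)$, let $\Delta_\epsilon(\boldsymbol\zeta)$ be the determinant with columns $V_\epsilon(\zeta_i)-V_\epsilon(\zeta_0)$. Either it vanishes for small $\epsilon$, and we set $\gamma=\infty$ and $\xi=0$, or
$$\Delta_\epsilon(\boldsymbol\zeta)\sim\xi(\boldsymbol\zeta)\,\epsilon^{\gamma(\boldsymbol\zeta)},\qquad\xi(\boldsymbol\zeta)\ne0 . \tag{4.2}$$
Take the $\zeta_i$ independent and distributed as $(\mathcal S,\Theta)$. The first assertion then follows from (4.1). Clearly (i) implies (ii).

Assume (ii), and put $\epsilon_n=\phi(x_n)$. Then $\det\mathbf A(x_n)\,\Delta_{\epsilon_n}$ converges in distribution to a finite random variable. This variable is nonzero with positive probability, because the support of a full law contains $p+1$ affinely independent points.

Write $|\det\mathbf A(x_n)|=\epsilon_n^{-\nu_n}$, and pass to a subsequence along which $\nu_n\to\nu\in[-\infty,\infty]$. By (4.2), $|\det\mathbf A(x_n)\,\Delta_{\epsilon_n}|$ tends to infinity on $\{\gamma<\nu\}$, so this event is null. It tends to $0$ on $\{\gamma>\nu\}\cup\{\gamma=\infty\}$, so this event has probability less than $1$. Hence $\nu$ is finite and (iii) holds.

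Assume (iii). On the almost sure event $\{\gamma\ge\nu\}$, the function $\epsilon^{-\nu}\Delta_\epsilon$ converges to $\delta=\xi\mathbf 1\{\gamma=\nu\}$, which is nonzero with positive probability. Let $\boldsymbol\zeta[i,\zeta]$ denote $\boldsymbol\zeta$ with $\zeta_i$ replaced by $\zeta$. By Fubini's theorem, we can fix $\boldsymbol\zeta^*$ such that $\delta(\boldsymbol\zeta^*)\neq0$ and $\gamma(\boldsymbol\zeta^*[i,\zeta])\ge\nu$ for all $i$ and almost all $\zeta$.

We use the corresponding $p+1$ curves as a moving frame, much as Chaudhuri and Sengupta (1993) use data points. Let $\mathbf b_\epsilon=V_\epsilon(\zeta_0^*)$, and let $\mathbf A_\epsilon$ be the inverse of the matrix with columns $V_\epsilon(\zeta_i^*)-\mathbf b_\epsilon$. By Cramer's rule, the $i$-th coordinate of $\mathbf A_\epsilon(V_\epsilon(\zeta)-\mathbf b_\epsilon)$ is
$$\frac{\Delta_\epsilon(\boldsymbol\zeta^*[i,\zeta])}{\Delta_\epsilon(\boldsymbol\zeta^*)},$$
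which converges almost surely to $\delta(\boldsymbol\zeta^*[i,\zeta])/\delta(\boldsymbol\zeta^*)$.

The determinant formed from $p+1$ independent copies of this limit is
$$\lim_{\epsilon\to0}\frac{\Delta_\epsilon(\boldsymbol\zeta)}{\Delta_\epsilon(\boldsymbol\zeta^*)}=\frac{\delta(\boldsymbol\zeta)}{\delta(\boldsymbol\zeta^*)}.$$
It is nonzero with positive probability, so the limit is full. Taking $\epsilon=\phi(x)$ and using (4.1) gives (i). ∎

Thus the logarithmic factor in the tail estimates is the only possible obstruction to affine limits.

**Corollary 4.3.** *In either setting, $m=1$ if and only if every tame $v$ satisfies (i) or $\mathrm P\{\Delta(x)=0\}\to1$. In particular, if $m=1$, then (i) holds for $V=T$ under assumptions 1–3, and for $V=(R,T)$ under assumption 4.*

**Proof.** Let $m=1$, and include the $v_i$ among the rectilinearized functions. In a leading chart, $\epsilon^{1/k}=yA(y,z)^{1/k}$. For fixed $z$, the inverse function theorem shows that $y$ is $\epsilon^{1/k}$ times a positive analytic function of $\epsilon^{1/k}$.

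Hence there is an integer $N$, independent of $\zeta$, such that $\epsilon^NV_\epsilon(\zeta)$ is a convergent power series in $\epsilon^{1/N}$. The finite values of $\gamma$ therefore lie in $N^{-1}\mathbb Z$ and are bounded below. So either (iii) holds, or $\gamma=\infty$ almost surely and $\mathrm P\{\Delta(x)=0\}\to1$. The latter is impossible when $V$ has a density.

If $m\ge2$, let $v$ be the first critical coordinate on each leading chart, and $1$ elsewhere. Its exponent along the random curve is $\Omega_1/k_1$, which has no atom. Then $\gamma$ is the minimum of two independent copies of this exponent. It is finite and has no atom, so both alternatives fail. ∎

**Example 1.** Let $R\ge0$ satisfy assumption 1, let $g$ be positive and continuous at the origin of $\mathbb R^2$, and let
$$1-u=f=t_1^2t_2^2+t_1^6+t_2^6 .$$
Take $D=(-1,1)^2\setminus\{0\}$, $h=g(0)$ and $\phi(x)=\psi(x)/x$. Up to signs, the charts are $(y_1y_2^2,y_1^2y_2)$, $(y_1,y_1^2y_2)$ and $(y_1^2y_2,y_1)$. In the first, $f=y_1^6y_2^6(1+y_1^6+y_2^6)$ and the Jacobian has modulus $3y_1^2y_2^2$. In the other two, $f=y_1^6(1+y_2^2+y_1^6y_2^6)$ and the modulus is $y_1^2$. Thus $\lambda=1/2$, $m=2$, $c=g(0)/3$, and
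$$\mathrm P\{X>x\}\sim\tfrac13\sqrt\pi\,g(0)\,\phi(x)^{1/2}\,|\log\phi(x)|\,\overline H(x).$$
Given $X>x$, the ratio $\log|T_1|/\log\phi(x)$ converges to $(\Omega_1+2\Omega_2)/6$, which is uniform on $[1/6,1/3]$. For $V=T_1$, the variable $\gamma$ is the minimum of two independent such variables and has no atom. So no affine normalization of $T_1$ has a nondegenerate limit, even along a sequence.

**Example 2.** The condition $m=1$ is not necessary for $T$ itself to satisfy (i). Let $T=(U_0,\,U_0^2+U_1,\,U_0^3+U_2)$, with the $U_i$ independent and uniform on $(0,1)$, and let $u(T)=1-U_1U_2$. There is one chart, and $m=2$. Under assumption 1, the conditional distribution of $T$ converges to that of $(U_0,U_0^2,U_0^3)$, which is full.

**Example 3.** Let $(R,T)$ have density proportional to $e^{-r-1/t}$ on $(0,\infty)\times(0,1)$, and let $u(t)=1/(1+t)$. Assumption 4 holds, with $q_*(x)=x+2\sqrt x$ for $x>1$, although the density of $T$ is not regularly varying at $0$. Given $X>x$, the density of $T$ is proportional to $e^{-xt-1/t}$. Laplace's method shows that
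$$\big(R-x-xT,\ x^{3/4}(T-x^{-1/2})\big)$$
converges to a pair of independent variables, one standard exponential and the other centered normal with variance $1/2$. This explains why Theorem 4.2 allows moving centers and nondiagonal matrices.

**5. Proof of Lemma 2.1 and Theorem 2.2.** We first indicate informally where the limit comes from. Given $X>x$, the value $f(T)$ is of order $\phi(x)$. The cheapest way to make $f$ that small is to shrink the critical coordinates, and all of them have the same cost on a logarithmic scale. The total $|\log\phi(x)|$ is therefore shared uniformly among the $m$ numbers $-k_i\log y_i$. This accounts for both the simplex and the factor $|\log\phi(x)|^{m-1}$. In the proof, $C$ denotes a constant which may change from line to line.

*Step 1. Proof of Lemma 2.1.* Fix a chart, and let $l\le m$ be the dimension of $y$. Let the $z_i$ be the coordinates of $z$ that come from the cube $(0,1)^{n_j}$. We claim that, for some $\delta>0$,
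$$BA^{-\lambda}\le C\prod_i z_i^{\delta-1},\qquad|\log A|\le C\Big(1+\sum_i|\log z_i|\Big). \tag{5.1}$$
We also claim that the first bound holds with an extra factor $y^\delta$ if the chart has no critical coordinate.

The second bound is immediate. For the first, $BA^{-\lambda}$ is a bounded function times
$$e^{-Q}\prod_iy_i^{b_i-\lambda k_i}\prod_i z_i^{b_i-\lambda k_i-1},$$
where each coordinate carries its own exponents. A critical coordinate has $b_i-\lambda k_i=0$. A noncritical one falls into one of three cases.

- If $\beta_i\ge0$ and $k_i>0$, then $b_i-\lambda k_i>0$ by the definition of $\lambda$.
- If $\beta_i\ge0$ and $k_i=0$, keep the other coordinates in a small compact box. Then $f$ is bounded away from $0$ and $Q$ is bounded, so the first part of (2.1) forces $b_i>0$.
- If $\beta_i<0$, then all exponents of $Q$ are nonpositive. The inequality $e^{-Q}\le N!\,Q^{-N}$ raises the exponent of this coordinate by $N|\beta_i|$ and lowers no other exponent.

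Taking $N$ large proves both claims. If $y$ is critical, its exponents in $Q$ are nonnegative, so $B(y,z)$ has a positive finite limit $B(0,z)$ as $y\to0$.

Put $\sigma=y^k$, so that $y_i=\sigma^{\omega_i/k_i}$. The map $y\mapsto(\sigma,\omega)$ is a diffeomorphism onto the product of $(0,1)$ and the open simplex. Passing through the variables $-k_i\log y_i$, whose sum is $|\log\sigma|$, we get
$$\frac{dy}{y_1\cdots y_l}=\frac{|\log\sigma|^{l-1}}{k_1\cdots k_l}\,\frac{d\sigma}\sigma\,d\omega . \tag{5.2}$$
For fixed $(\omega,z)$, the value $\epsilon=\sigma A$ of $f$ satisfies
$$\Lambda:=\frac{\partial\log\epsilon}{\partial\log\sigma}=\sum_i\frac{\omega_i}{k_i}\,y_i\,\partial_i\log(f\circ\pi)\ge\frac12$$
by (2.2), and $\Lambda\to1$ as $\sigma\to0$. So $\sigma\mapsto\epsilon$ is an increasing diffeomorphism onto an interval with left end $0$. This proves the assertions about $\Pi$.

By (5.2), formula (2.3) holds with
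$$\rho_\epsilon(\theta)=\frac{BA^{-\lambda}}{\Lambda\,k_1\cdots k_l}\ \frac{|\log(\epsilon/A)|^{l-1}}{|\log\epsilon|^{m-1}}, \tag{5.3}$$
and $\rho_\epsilon(\theta)=0$ where $\Pi$ is undefined. For $\epsilon<1/e$, the last fraction is at most $(1+|\log A|)^{l-1}$. Hence (5.1) provides an integrable bound $\bar\rho(\theta)$.

For fixed $\theta$, we have $y\to0$ as $\epsilon\to0$. In a leading chart, (5.3) then tends to $\rho(\theta)>0$. In any other chart it tends to $0$, either because $l<m$ or because of the factor $y^\delta$. This proves the lemma. ∎

*Step 2. Convergence.* We now work under assumptions 1–3, and write $\phi$ and $\psi$ for $\phi(x)$ and $\psi(x)$. Since $M$ is finite, Lemma 2.1 forces $\lambda>0$. Set
$$\ell(s)=s^{-\tau}\tilde g(s),\qquad \overline H_x(r)=\frac{\overline H(x+r\psi)}{\overline H(x)},\qquad n(x)=\overline H(x)\,\ell(\phi)\,\phi^\lambda|\log\phi|^{m-1}.$$

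Fix $\eta<\eta_0$ so small that $0<u<1$ on $\{f<\eta\}$. For $s<\eta/\phi$, write $t=\Pi(\phi s,\theta)$ and $r_x=(x/u(t)-x)/\psi$. Independence and (2.3) give
$$\mathrm P\Big\{R>x+r\psi;\ X>x;\ f(T)<\eta;\ \Big(\frac{f(T)}\phi,\theta(T)\Big)\in\mathcal B\Big\}=n(x)\int_{\mathcal B}I_x\,ds\,d\theta, \tag{5.4}$$
where
$$I_x=\overline H_x(r\vee r_x)\,\frac{g(t)}{\tilde g(\phi s)h(t)}\,\frac{\ell(\phi s)}{\ell(\phi)}\,s^{\lambda-1}\Big|1+\frac{\log s}{\log\phi}\Big|^{m-1}\rho_{\phi s}(\theta).$$
We set $I_x=0$ if $\phi s\ge\eta$ or if $t$ is undefined.

Fix $(s,\theta)$. Then $1-u(t)\sim\tilde u(\phi s)\sim s^\kappa\psi/x$, so $r_x\to s^\kappa$. The monotone functions $\overline H_x$ converge to $e^{-r}$ uniformly on $[0,\infty)$, and $\ell$ is slowly varying. Therefore
$$\sup_r\big|I_x-e^{-(r\vee s^\kappa)}s^{\lambda-1}\rho(\theta)\big|\to0 . \tag{5.5}$$

*Step 3. Domination.* For every $N>0$ and all large $x$,
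$$\overline H_x(r)\le2\Big(1+\frac r{2N}\Big)^{-N},\qquad r\ge0 . \tag{5.6}$$
This bound is known (Fougères and Soulier, 2010, Lemma 5.1), and we recall the argument. By Resnick (1987, Proposition 1.4), $\overline H(x)$ is equivalent to a constant times $\exp(-\int^x dy/a(y))$, where $a\sim\psi$ is absolutely continuous and $a'\to0$. For large $x$ and all $y\ge0$, we thus have $a(x+y)\le2\psi+y/N$. Integrating $1/a(x+y)$ over $0<y<r\psi$ gives (5.6).

Decrease $\eta$ so that $1-u\ge\tilde u(f)/2$ and $g\le2\tilde g(f)h$ on $\{f<\eta\}$, and so that Potter's bounds (Bingham, Goldie and Teugels, 1989, Theorem 1.5.6) apply below $\eta$. For large $x$ and $\phi s<\eta$, we then have
$$\frac{\ell(\phi s)}{\ell(\phi)}\le2\,(s\vee s^{-1})^{\lambda/2},$$
and, if $s\ge1$,
$$r_x\ge\frac x\psi\big(1-u(t)\big)\ge\frac{s^{\kappa/2}}8 .$$
Taking $N$ large in (5.6), we obtain, for all $r$,
$$I_x\le C\,\min(s^{\lambda/2-1},s^{-2})\,(1+|\log s|)^{m-1}\,\bar\rho(\theta).$$
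This bound is integrable, so the convergence (5.5) also holds in $L^1(ds\,d\theta)$.

*Step 4. The remainder.* By assumption 2, there is $a\in(0,1)$ such that $u(T)\le a$ almost surely when $T\notin\{f<\eta\}$. Since $R$ or $u$ is nonnegative, (5.6) gives, for every $N$,
$$\mathrm P\big\{X>x;\ T\notin\{f<\eta\}\big\}\le\overline H(x/a)\le C\,(\psi/x)^N\,\overline H(x).$$
For large $x$, we have $\psi/x\le\phi^{\kappa/2}$ and $n(x)\ge\phi^{\lambda+1}\overline H(x)$. So this probability is $o(n(x))$.

Take $r=0$ and the whole space for $\mathcal B$ in (5.4). Steps 2–4 yield
$$\frac{\mathrm P\{X>x\}}{n(x)}\to c\int_0^\infty s^{\lambda-1}e^{-s^\kappa}ds=\frac c\kappa\,\Gamma\Big(\frac\lambda\kappa\Big),$$
which is the tail estimate. Dividing (5.4) by $\mathrm P\{X>x\}$, we see that the conditional probability in the theorem converges, uniformly in $r$ and $\mathcal B$, to
$$\frac\kappa{\Gamma(\lambda/\kappa)}\int_{\mathcal B}e^{-(r\vee s^\kappa)}s^{\lambda-1}\,\frac{\rho(\theta)}c\,ds\,d\theta=\mathrm P\{\mathcal R>r;\ (\mathcal S,\Theta)\in\mathcal B\}.$$
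This proves Theorem 2.2. ∎

**References.**

V.I. Arnold, S.M. Gusein-Zade, A.N. Varchenko (1988). *Singularities of Differentiable Maps*, vol. II, Birkhäuser.

K.B. Athreya, C.-R. Hwang (2010). Gibbs measures asymptotics, *Sankhyā A*, 72, 191–207.

Ph. Barbe (2003). *Approximation of Integrals over Asymptotic Sets with Applications to Probability and Statistics*, arXiv:math/0312132.

Ph. Barbe, M.I. Seifert (2013). A conditional limit theorem for a bivariate representation of a univariate random variable and conditional extreme values, arXiv:1311.0540.

S.M. Berman (1983). Sojourns and extremes of Fourier sums and series with random coefficients, *Stochastic Process. Appl.*, 15, 213–238.

A. Bhattacharya, D. Pati, S. Plummer (2020). Evidence bounds in singular models: probabilistic and variational perspectives, arXiv:2008.04537.

N.H. Bingham, C.M. Goldie, J.L. Teugels (1989). *Regular Variation*, Cambridge University Press.

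S. Boucksom, M. Jonsson (2017). Tropical and non-Archimedean limits of degenerating families of volume forms, *J. Éc. polytech. Math.*, 4, 87–139.

P. Bras (2022). Convergence rates of Gibbs measures with degenerate minimum, *Bernoulli*, 28; arXiv:2101.11557.

A. Chambert-Loir, Yu. Tschinkel (2010). Igusa integrals and volume asymptotics in analytic and adelic geometry, *Confluentes Math.*, 2, 351–429.

P. Chaudhuri, D. Sengupta (1993). Sign tests in multidimension: inference based on the geometry of the data cloud, *J. Amer. Statist. Assoc.*, 88, 1363–1370.

R. Cluckers, D.J. Miller (2013). Lebesgue classes and preparation of real constructible functions, *J. Funct. Anal.*, 264; numbering as in arXiv:1209.3439.

L. van den Dries, C. Miller (1996). Geometric categories and o-minimal structures, *Duke Math. J.*, 84, 497–540.

A.-L. Fougères, Ph. Soulier (2010). Limit conditional distributions for bivariate vectors with polar representation, *Stoch. Models*, 26, 54–77.

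E. Hashorva, D. Korshunov, V.I. Piterbarg (2015). Asymptotic expansion of Gaussian chaos via probabilistic approach, *Extremes*, 18, 315–347.

E. Hashorva, A.G. Pakes, Q. Tang (2010). Asymptotics of random contractions, *Insurance Math. Econom.*, 47, 405–414.

J.E. Heffernan, S.I. Resnick (2007). Limit laws for random vectors with an extreme component, *Ann. Appl. Probab.*, 17, 537–571.

J.E. Heffernan, J.A. Tawn (2004). A conditional approach for multivariate extreme values, *J. R. Stat. Soc. Ser. B*, 66, 497–546.

P. Ievlev (2026). Laplace asymptotics near stratified minimum sets, arXiv:2608.02626.

C. Miller (1994). Expansions of the real field with power functions, *Ann. Pure Appl. Logic*, 68, 79–94.

S.I. Resnick (1987). *Extreme Values, Regular Variation, and Point Processes*, Springer.

M.I. Seifert (2014). On conditional extreme values of random vectors with polar representation, *Extremes*, 17, 193–219.

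M.I. Seifert (2016). Weakening the independence assumption on polar components: limit theorems for generalized elliptical distributions, *J. Appl. Probab.*, 53, 130–145.

S. Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press.
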